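# A short proof of supremum-norm contraction for Pólya tree posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castillo (2017) proved that a suitably tuned Pólya tree posterior contracts at the minimax rate, in supremum norm, around any Hölder density bounded away from zero. We give an elementary proof of about one page. Its only probabilistic estimate is a Chernoff bound for a Gamma variable whose shape parameter is a shifted binomial variable. The proof yields a fixed constant in the radius and an explicit bound on the remaining posterior mass. The same estimates give short proofs of the accompanying Bernstein–von Mises and Donsker theorems.

## 1 Introduction

A Pólya tree distributes a unit mass over $[0,1)$ by repeated bisection, with independent Beta proportions [9], [12], [14]. If the Beta parameters grow quickly enough with the depth, the resulting measure has a density [11] and serves as a conjugate prior for density estimation. Background can be found in [10, Chapter 3].

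Let $X=(X_1,\dots,X_n)$ be an i.i.d. sample from a law $P_0$ with density $f_0$, and let $\Pi[\cdot\mid X]$ be the posterior. Its consistency was studied in [13] and [1]. Castillo [4] obtained the optimal contraction rate in supremum norm, together with two limit theorems. His proof of the rate follows the multiscale method of [3] and splits the Haar expansion of $f-f_0$ into four parts. Low frequencies are handled by concentration of the cell counts, followed by concentration of Beta variables given the counts. High frequencies require a separate computation of posterior moments of order $\log n$. The wavelet approach was extended to adaptive priors in [5] and [7]. Shenoy and Weinstein [16] recently adapted the argument of [4] for truncated trees, keeping the two stages of concentration.

We give a simpler proof for the original, untruncated prior. It rests on two observations.

1. The error $\|\log f-\log f_0\|_\infty$ is at most the sum, over levels, of the largest error in the log-odds of a split.
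2. The posterior odds of a split are a ratio of two Gamma variables. Under the *joint* law of the data and the posterior draw, the square root of each has Gaussian tails with absolute constants, whether the cell contains many observations or none.

One estimate therefore covers the whole tree. A cut-off level appears only when a deterministic series is summed at the end.

The theorems are due to Castillo, apart from small refinements, and the ingredients have precedents. Expanding $\log f$ over the levels is a standard device in Kullback–Leibler calculations for Pólya trees; see [13], [1] and also [8]. Products of split proportions are compared along a branch, up to the cut-off level, in [4, Lemmas 1 and 3]. The Gamma representation of Beta variables is classical. Lemma 1 below is a routine use of Chernoff's method [2, Chapter 2], and its square-root form is familiar from Okamoto's binomial inequalities [15]. Our contribution is the way these tools are combined, which we have not seen elsewhere.

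### 1.1 Definition

Let $\mathcal D_l$ be the family of intervals $I_k^l=[k2^{-l},(k+1)2^{-l})$, $0\le k<2^l$, and let $\mathcal D=\bigcup_{l\ge1}\mathcal D_l$. The left and right halves of $I$ are $I_-$ and $I_+$. The *sibling* $I'$ of $I\in\mathcal D$ is the other half of its parent interval.

Given positive numbers $(a_l)_{l\ge1}$, the Pólya tree $\Pi$ is the law of the random probability measure $P$ with

$$P(I)=\prod_{A\in\mathcal D,\ A\supseteq I}Y_A,\qquad I\in\mathcal D. \tag{1}$$

Here $Y_I=1-Y_{I'}\sim\mathrm{Beta}(a_l,a_l)$ for $I\in\mathcal D_l$, and distinct sibling pairs are independent.

We use two classical facts [9], [10], [11]. First, let $N_I$ be the number of observations in $I$. The posterior again has the form (1), with independent pairs and $Y_I\sim\mathrm{Beta}(a_l+N_I,a_l+N_{I'})$. Second, if $\sum_l a_l^{-1}<\infty$, as holds throughout, then prior and posterior draws almost surely have a density, denoted by $f$.

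### 1.2 Function spaces and wavelets

We write $\|\cdot\|_\infty$ for the essential supremum norm. As in [4], the true density is Hölder and bounded away from zero: for some $\alpha\in(0,1]$ and $K,m>0$,

$$f_0(t)\ge m,\qquad |f_0(t)-f_0(t')|\le K|t-t'|^\alpha\qquad(t,t'\in[0,1]). \tag{2}$$

Since $f_0$ integrates to one, $f_0\le1+K$. The minimax rate for the supremum loss is

$$\varepsilon^*_{n,\alpha}=\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+1}}.$$

Wavelets are needed only for the limit theorems. For $I=I_k^l$, $l\ge0$, the Haar function and the corresponding coefficient of a function $g$ are

$$\psi_{lk}=2^{l/2}(\mathbf 1_{I_+}-\mathbf 1_{I_-}),\qquad g_{lk}=2^{l/2}\Big(\int_{I_+}g-\int_{I_-}g\Big). \tag{3}$$

By (2), $|f_{0,lk}|\le K2^{-l(\alpha+1/2)}$.

### 1.3 Outline

The results are stated in Section 2. Sections 3.1 and 3.2 contain the entire proof of the main result, Theorem 1. The other results of [4] are recovered in Section 3.3 and the Appendix.

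## 2 Main results

### 2.1 Posterior convergence rates

**Theorem 1.** *Assume (2) and let $a_l=(l2^{2l\alpha})\vee8$. There are constants $M$ and $n_0$, depending only on $\alpha,K,m$, such that for $n\ge n_0$,*

$$E^n_{f_0}\Pi\big[\|f-f_0\|_\infty>M\varepsilon^*_{n,\alpha}\mid X\big]\le 6/n.$$

*In particular, $E^n_{f_0}\Pi[\|f-f_0\|_\infty\le M_n\varepsilon^*_{n,\alpha}\mid X]\to1$ for every sequence $M_n\to\infty$.*

The last assertion is Theorem 1 of [4]. The prior may also be tuned to a different regularity, as in [4, Proposition 1].

**Proposition 1.** *Assume (2) and let $a_l=(l2^{2l\delta})\vee8$ with $\delta>0$. Then Theorem 1 holds with the rate $(\log n/n)^{(\alpha\wedge\delta)/(2\delta+1)}$, and with constants that also depend on $\delta$.*

### 2.2 Donsker-type theorem

For the limit theorems we assume that, for some $c,C,\delta>0$,

$$c\,2^{2l\delta}\le a_l\le C\,l2^{2l\delta},\qquad l\ge1. \tag{4}$$

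This covers both parameter sequences used in [4], with or without the maximum with 8.

Let $\bar f$ be the posterior mean density. Write $F,\bar F,F_0$ for the distribution functions of $f,\bar f,f_0$, and $F_n$ for that of the empirical measure $P_n$. Let $\mathbb G$ be the centred Gaussian process on $L^2(P_0)$ with covariance $\mathrm{Cov}_{P_0}(g,h)$. The $P_0$-Brownian bridge $B$ is the continuous version of $t\mapsto\mathbb G(\mathbf 1_{[0,t]})$.

For laws $\mu,\nu$ on a metric space $S$, the bounded-Lipschitz distance is

$$\beta_S(\mu,\nu)=\sup\Big\{\Big|\int\Phi\,d(\mu-\nu)\Big|:\ \sup|\Phi|+\mathrm{Lip}(\Phi)\le1\Big\}.$$

**Theorem 2.** *Under (2) and (4),*

$$\beta_{C[0,1]}\big(\mathcal L(\sqrt n(F-\bar F)\mid X),\mathcal L(B)\big)\to0$$

*in probability. If $\delta<\alpha+1/2$, then also, in probability,*

$$\beta_{L^\infty[0,1]}\big(\mathcal L(\sqrt n(F-F_n)\mid X),\mathcal L(B)\big)\to0.$$

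### 2.3 Limiting shape of the posterior distribution

Let $(z_l)_{l\ge0}$ be positive with $z_l/\sqrt l\to\infty$. The space $\mathcal M_0(z)$ of Castillo and Nickl [6] consists of the arrays $u=(u_{lk})$ with $\max_k|u_{lk}|/z_l\to0$. Its norm is $\|u\|_z=\sup_{l,k}|u_{lk}|/z_l$. We identify functions with their Haar coefficients, and $\mathbb G$ with $(\mathbb G(\psi_{lk}))$.

Let $L_n$ be the largest integer with $2^{L_n(2\delta+1)}\le n$, or alternatively the largest with $2^{L_n(2\delta+1)}\le n/\log n$. Define $T_n$ by $T_{n,lk}=P_n\psi_{lk}$ for $l\le L_n$, and $T_{n,lk}=0$ otherwise.

**Theorem 3.** *Under (2) and (4),*

$$\beta_{\mathcal M_0(z)}\big(\mathcal L(\sqrt n(f-\bar f)\mid X),\mathcal L(\mathbb G)\big)\to0$$

*in probability. If $\delta\le\alpha$, the centring $\bar f$ may be replaced by $T_n$.*

### 2.4 Discussion

A split at level $l$ has effective sample size of order $a_l+n2^{-l}$, with one contribution from the prior and one from the data. The proof keeps this sum intact, so there is no need to decide which contribution dominates until the last step. For the parameters of Theorem 1, the bias at each level is at most a constant times the bound on the random error. The rate is then the sum of a single series.

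Compared with [4], the proof of Theorem 1 needs no wavelet expansion or justification of its uniform convergence. It also needs no analysis of the posterior mean, no separate event for the counts, and no tail or moment estimates for Beta variables. Lemma 1 and inequality (6) take the place of the seven lemmas used there.

## 3 Proofs

### 3.1 Preliminaries and notation

The symbol $\lesssim$ hides constants depending only on $\alpha,\delta,K,m$ and the constants in (4).

*Arrays.* For positive arrays $x=(x_I)_{I\in\mathcal D}$ and $y=(y_I)_{I\in\mathcal D}$, set

$$\mu_x(I)=\prod_{A\in\mathcal D,\ A\supseteq I}\frac{x_A}{x_A+x_{A'}},\qquad d_l(x,y)=\max_{I\in\mathcal D_l}\Big|\log\frac{x_I}{x_{I'}}-\log\frac{y_I}{y_{I'}}\Big|. \tag{5}$$

Each $d_l$ satisfies the triangle inequality. The absolute value in its definition can be omitted, since exchanging $I$ and $I'$ changes the sign.

The logarithm of $x_A/(x_A+x_{A'})$ is $-\log(1+e^{-\theta})$, where $\theta=\log(x_A/x_{A'})$. This function of $\theta$ is 1-Lipschitz, so

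$$\Big|\log\frac{\mu_x(I)}{\mu_y(I)}\Big|\le\sum_{j=1}^l d_j(x,y),\qquad I\in\mathcal D_l. \tag{6}$$

*The truth and the posterior.* Let $p_I=P_0(I)$. The product defining $\mu_p$ telescopes, so $\mu_p=P_0$ on $\mathcal D$. Given $X$, draw independent variables

$$G_I\sim\mathrm{Gamma}(a_l+N_I,1),\qquad I\in\mathcal D_l,\ l\ge1.$$

The ratios $Y_I=G_I/(G_I+G_{I'})$ have the posterior Beta laws, so $P=\mu_G$ defines a posterior draw. Let $f$ be its density, and let $\mathbb P$ and $\mathbb E$ refer to the joint law of $(X,G)$. Then

$$\mathbb P(f\in\cdot)=E^n_{f_0}\Pi[\,\cdot\mid X].$$

For $I\in\mathcal D_l$ and a parameter $s>0$, put

$$w_I=\mathbb EG_I=a_l+np_I,\qquad v_l=a_l+mn2^{-l},\qquad r_l=\sqrt{\frac{l+s}{v_l}}.$$

By (2), $w_I\ge v_l$.

### 3.2 Proof of Theorem 1

We compare $G$ with $w$, and then $w$ with $p$. The first two steps do not use the particular form of $(a_l)$.

*Step 1, random error.* Let $\mathcal B_s$ be the event that

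$$|\sqrt{G_I}-\sqrt{w_I}|\le\sqrt{l+s}\qquad\text{for all }l\ge1,\ I\in\mathcal D_l. \tag{7}$$

By Lemma 1 below, $\mathbb P(\mathcal B_s^c)\le\sum_{l\ge1}2^{l+1}e^{-l-s}\le6e^{-s}$. On $\mathcal B_s$ we have $|\sqrt{G_I/w_I}-1|\le r_l$. Since $|\log(1+u)|\le2|u|$ for $|u|\le1/2$, on this event

$$d_l(G,w)\le2\max_{I\in\mathcal D_l}\Big|\log\frac{G_I}{w_I}\Big|\le8r_l\qquad\text{whenever }r_l\le1/2. \tag{8}$$

*Step 2, bias.* For $I\in\mathcal D_l$, (2) gives $|p_{I'}-p_I|\le K2^{-l(1+\alpha)}$ and $p_I\ge m2^{-l}$. Using $\log u\le u-1$,

$$d_l(w,p)=\max_{I\in\mathcal D_l}\log\frac{w_Ip_{I'}}{w_{I'}p_I}\le\max_{I\in\mathcal D_l}\frac{a_l(p_{I'}-p_I)}{w_{I'}p_I}\le\frac Km\,2^{-l\alpha}\frac{a_l}{v_l}=:b_l. \tag{9}$$

*Step 3, summation.* Since $a_l/v_l\le\sqrt{a_l/v_l}$ and $a_l\le8l2^{2l\alpha}$, we have $b_l\lesssim r_l$.

Take $s=\log n$ and define the real number $L$ by $2^{L(2\alpha+1)}=n/\log n$, so that $L\asymp\log n$. Use $v_l\ge mn2^{-l}$ for $l\le L$ and $v_l\ge l2^{2l\alpha}$ for $l>L$. This gives

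$$\sum_{l\ge1}r_l\lesssim\sum_{l\le L}\sqrt{\frac{2^l\log n}{n}}+\sum_{l>L}2^{-l\alpha}\lesssim2^{-L\alpha}=\varepsilon^*_{n,\alpha}. \tag{10}$$

In particular, for large $n$ every $r_l$ is at most $1/2$. On $\mathcal B_s$, (8) and (9) then give

$$\eta:=\sum_{l\ge1}d_l(G,p)\le\sum_{l\ge1}(8r_l+b_l)\lesssim\varepsilon^*_{n,\alpha}.$$

By (6), $e^{-\eta}P_0(I)\le P(I)\le e^{\eta}P_0(I)$ for every $I\in\mathcal D$. Lebesgue's differentiation theorem yields $e^{-\eta}f_0\le f\le e^\eta f_0$ almost everywhere. Hence, on $\mathcal B_s$,

$$\|f-f_0\|_\infty\le(1+K)(e^\eta-1)\lesssim\varepsilon^*_{n,\alpha}.$$

As $\mathbb P(\mathcal B_s^c)\le6/n$, the theorem follows. $\square$

**Lemma 1.** *Let $a\ge0$, $q\in(0,1]$, $N\sim\mathrm{Bin}(n,q)$ and $w=a+nq$. Given $N$, let $G\sim\mathrm{Gamma}(a+N,1)$, with $G=0$ if $a+N=0$. Then for $t>0$,*

$$\mathbb P\big(|\sqrt G-\sqrt w|>t\big)\le2e^{-t^2}.$$

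*The same bound holds with $a+N$ in place of $G$.*

*Proof.* For $\rho>0$ and $\lambda=1-1/\rho$,

$$\mathbb Ee^{\lambda G}=\mathbb E\rho^{a+N}=\rho^a\big(1+q(\rho-1)\big)^n\le e^{w(\rho-1)}.$$

By Markov's inequality,

$$\mathbb P(\lambda G\ge\lambda\rho^2w)\le e^{w(\rho-1)-w\rho(\rho-1)}=e^{-w(\rho-1)^2}.$$

The choice $\rho=1+t/\sqrt w$ bounds the upper tail. If $t<\sqrt w$, the choice $\rho=1-t/\sqrt w$ has $\lambda<0$ and bounds the lower tail. If $t\ge\sqrt w$, the lower tail is empty. Finally, $\mathbb Ee^{\lambda(a+N)}\le\mathbb Ee^{\lambda G}$ by Jensen's inequality, so the argument also applies to $a+N$. $\square$

### 3.3 Proof of Theorem 3

As in [6] and [4], we combine finite-dimensional convergence with a bound on the remaining coefficients. Set $\|u\|_*=\sup_{l,k}|u_{lk}|/\sqrt{l+1}$, and let $\pi_J$ keep only the levels $l<J$. Then

$$\|u-\pi_Ju\|_z\le\theta_J\|u\|_*,\qquad\theta_J:=\sup_{l\ge J}\frac{\sqrt{l+1}}{z_l}\to0. \tag{11}$$

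*Step 0, the posterior mean.* Let $H_I=a_l+N_I$ for $I\in\mathcal D_l$. By independence along a branch, the measure with density $\bar f$ is $\bar P=\mu_H$.

In this proof $s$ is fixed, and implied constants may depend on it. Let $\mathcal B'_s$ be the event that (7) holds for both $G$ and $H$. By Lemma 1 its probability is at least $1-12e^{-s}$, and on it (8) holds for both arrays.

Uniformly in $n$, we have $r_l\lesssim\sqrt l\,2^{-l\delta}$ and $b_l\lesssim2^{-l\alpha}$. So for every $n$, the series $\sum_ld_l(G,p)$ and $\sum_ld_l(H,p)$ converge on $\mathcal B'_s$. As $s$ is arbitrary, (6) shows that $f$ and $\bar f$ are almost surely bounded, and thus lie in $\mathcal M_0(z)$.

Moreover, $\sum_l(r_l+b_l)\to0$ as $n\to\infty$, by dominated convergence. Hence, for large $n$, on $\mathcal B'_s$ and at every level,

$$d_l(G,H)\le16r_l,\qquad d_l(H,p)\le8r_l+b_l,\qquad P(I)\vee\bar P(I)\le2p_I.$$

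*Step 1, bounds on the coefficients.* Work on $\mathcal B'_s$ with $n$ large. Let $x,y\in\{G,H,p\}$, and let $g,h$ be the densities of $\mu_x,\mu_y$. From (3), (6) and the inequality $|u-v|\le(u\vee v)|\log(u/v)|$,

$$|g_{lk}-h_{lk}|\le2^{l/2+1}\max_{I\in\mathcal D_{l+1}}|\mu_x(I)-\mu_y(I)|\lesssim2^{-l/2}\sum_{j=1}^{l+1}d_j(x,y).$$

Put $\kappa=(\delta-\alpha)\vee0$. The bounds $v_j\ge mn2^{-j}$ and $v_j\ge(a_jmn2^{-j})^{1/2}$ give, respectively,

$$\sqrt n\,r_j\lesssim\sqrt j\,2^{j/2},\qquad\sqrt n\,b_j\lesssim\sqrt j\,2^{j(1/2+\kappa)}.$$

Sum these over $j\le l+1$. Since $s$ can be arbitrarily large, we obtain

$$\|\sqrt n(f-\bar f)\|_*=O_{\mathbb P}(1), \tag{12}$$

$$\sup_{l,k}\frac{\sqrt n\,|\bar f_{lk}-f_{0,lk}|}{2^{l\kappa}\sqrt{l+1}}=O_{\mathbb P}(1). \tag{13}$$

*Step 2, finite-dimensional projections.* Almost every data sequence satisfies $N_I/n\to p_I$ for all $I\in\mathcal D$. Fix such a sequence and argue conditionally on it.

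The variables $(G_I-H_I)/\sqrt n$ are independent and asymptotically $N(0,p_I)$. Put $\bar Y_I=H_I/(H_I+H_{I'})$ and $p_{[0,1)}=1$. By the delta method, the independent variables $\sqrt n(Y_{I_+}-\bar Y_{I_+})$ are asymptotically $N(0,p_{I_+}p_{I_-}/p_I^3)$. Also $\bar P(I)\to p_I$, and $P(I)\to p_I$ in probability.

Let $h$ be constant on each cell of $\mathcal D_J$. Let $h_l$ be the function equal, on each $I\in\mathcal D_l$, to the conditional mean $\bar P(h\mid I)$. Then $h_0=\bar Ph$ and $h_J=h$. Integrating $\sum_{l<J}(h_{l+1}-h_l)$ against $P$ gives

$$Ph-\bar Ph=\sum_{l=0}^{J-1}\sum_{I\in\mathcal D_l}P(I)\,(Y_{I_+}-\bar Y_{I_+})\,\big\{\bar P(h\mid I_+)-\bar P(h\mid I_-)\big\}.$$

By Slutsky's lemma, $\sqrt n(Ph-\bar Ph)$ has a centred normal limit with variance

$$\sum_{l=0}^{J-1}\sum_{I\in\mathcal D_l}\frac{p_{I_+}p_{I_-}}{p_I}\big\{P_0(h\mid I_+)-P_0(h\mid I_-)\big\}^2=\mathrm{Var}_{P_0}(h).$$

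The equality expresses the orthogonality of the dyadic martingale differences of $h$ under $P_0$. Write $Z_n=\sqrt n(f-\bar f)$. By the Cramér–Wold device, $\mathcal L(\pi_JZ_n\mid X)$ converges weakly to $\mathcal L(\pi_J\mathbb G)$, almost surely.

*Step 3, passage to $\mathcal M_0(z)$.* Each $\mathbb G(\psi_{lk})$ has variance at most $1+K$. Thus

$$\Pr(\|\mathbb G\|_*>t)\le\sum_{l\ge0}2^{l+1}e^{-t^2(l+1)/(2+2K)}\to0\qquad(t\to\infty).$$

So $\|\mathbb G\|_*<\infty$ almost surely, and $\mathbb G\in\mathcal M_0(z)$. With $\beta=\beta_{\mathcal M_0(z)}$, (11) gives

$$\begin{aligned}\mathbb E\,\beta\big(\mathcal L(Z_n\mid X),\mathcal L(\mathbb G)\big)\le{}&\mathbb E\,\beta\big(\mathcal L(\pi_JZ_n\mid X),\mathcal L(\pi_J\mathbb G)\big)\\&+\mathbb E\big[2\wedge\theta_J\|Z_n\|_*\big]+E\big[2\wedge\theta_J\|\mathbb G\|_*\big].\end{aligned}$$

Let $n\to\infty$ and then $J\to\infty$. Step 2 and (12) prove the first assertion.

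*Step 4, centring at $T_n$.* Fix $I\in\mathcal D$. Almost surely, each factor of $\mu_H(I)$ differs by $O(1/n)$ from $N_A/(N_A+N_{A'})$. The product of these latter ratios is $P_n(I)$, so

$$\bar P(I)-P_n(I)=O(1/n)\quad\text{almost surely}. \tag{14}$$

Now let $\delta\le\alpha$, so that $\kappa=0$. We claim that $\|\sqrt n(T_n-f_0)\|_*=O_{\mathbb P}(1)$.

Apply Lemma 1 with $a=0$. With probability at least $1-6e^{-s}$, we have $|\sqrt{N_I}-\sqrt{np_I}|\le\sqrt{l+s}$ for all $l\ge1$ and $I\in\mathcal D_l$. For large $n$ and $l\le L_n+1$ we also have $l+s\le n2^{-l}$, and so $|N_I-np_I|\lesssim\sqrt{l\,n2^{-l}}$. By (3), this proves the claim for the levels $l\le L_n$.

For $l>L_n$ we have $T_{n,lk}=0$ and $2^{l(2\delta+1)}>n/\log n$. Therefore

$$\sqrt n\,|f_{0,lk}|\lesssim\sqrt n\,2^{-l(\delta+1/2)}\le\sqrt{\log n}\lesssim\sqrt l,$$

which completes the proof of the claim.

By the claim and (13), $W_n=\sqrt n(\bar f-T_n)$ satisfies $\|W_n\|_*=O_{\mathbb P}(1)$. Each coordinate of $W_n$ tends to zero by (14), so (11) gives $\|W_n\|_z\to0$ in probability. Translation by $W_n$ moves a law by at most $\|W_n\|_z$ in the distance $\beta$. The second assertion follows. $\square$

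## 4 Appendix: remaining proofs

### 4.1 Proof of Proposition 1

Only the summation in Section 3.2 changes. Let $s=\log n$, $2^{L(2\delta+1)}=n/\log n$ and $\gamma=\alpha\wedge\delta$. Estimate (10), with $\delta$ in place of $\alpha$, gives $\sum_lr_l\lesssim2^{-L\delta}\le2^{-L\gamma}$.

For $l\le L$ we have

$$\frac{a_l}{v_l}\lesssim\frac{L\,2^{l(2\delta+1)}}{n}\lesssim2^{(l-L)(2\delta+1)},$$

and for $l>L$ we use $a_l/v_l\le1$. Since $2\delta+1>\gamma$,

$$\sum_lb_l\lesssim\sum_{l\le L}2^{-l\gamma}2^{(l-L)(2\delta+1)}+\sum_{l>L}2^{-l\gamma}\lesssim2^{-L\gamma}.$$

Thus $\eta\lesssim2^{-L\gamma}=(\log n/n)^{\gamma/(2\delta+1)}$ on $\mathcal B_s$ for large $n$. As before, $\|f-f_0\|_\infty\le(1+K)(e^\eta-1)$ and $\mathbb P(\mathcal B_s^c)\le6/n$. $\square$

### 4.2 Proof of Theorem 2

The first assertion follows by integration, an idea taken from [6]. Let $\Psi_{lk}(t)=\int_0^t\psi_{lk}$. At level $l$, these functions are bounded by $2^{-l/2}$ and are nonzero on disjoint sets. For $z_l=l+1$, the linear map

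$$u\mapsto\sum_{l,k}u_{lk}\Psi_{lk}$$

is therefore bounded from $\mathcal M_0(z)$ to $C[0,1]$. Expanding $\mathbf 1_{[0,t]}$ in the Haar basis shows that it sends $\sqrt n(f-\bar f)$ to $\sqrt n(F-\bar F)$, and $\mathbb G$ to $B$. Lipschitz maps preserve convergence in bounded-Lipschitz distance, so Theorem 3 gives the first assertion.

For the second, let $U_n=\sqrt n(\bar F-F_0)$ and $V_n=\sqrt n(F_n-F_0)$. It suffices to show that $\|U_n-V_n\|_\infty\to0$ in probability. Let $S_J$ denote linear interpolation at the points $k2^{-J}$. Then

$$\|U_n-V_n\|_\infty\le\|U_n-S_JU_n\|_\infty+\|S_J(U_n-V_n)\|_\infty+\|V_n-S_JV_n\|_\infty. \tag{15}$$

The operator $S_J$ fixes $\Psi_{lk}$ for $l<J$ and sends it to zero for $l\ge J$. By (13), the first term of (15) is at most

$$O_{\mathbb P}(1)\sum_{l\ge J}\sqrt{l+1}\,2^{-l(1/2-\kappa)},$$

where the random factor does not depend on $J$. The series converges because $\delta<\alpha+1/2$ means $\kappa<1/2$.

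For fixed $J$, the second term tends to zero almost surely by (14).

The third term is at most $\omega_n(J)=\sup_{|t-t'|\le2^{-J}}|V_n(t)-V_n(t')|$. By the classical Donsker theorem [17, Theorem 19.3], $V_n$ converges in law, for the uniform norm, to the continuous process $B$. Hence $\lim_J\limsup_n\mathbb P(\omega_n(J)>\epsilon)=0$ for every $\epsilon>0$.

Letting $n\to\infty$ and then $J\to\infty$ in (15) completes the proof. $\square$

## References

[1] A. Barron, M. J. Schervish, and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, 27(2):536–561, 1999.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] I. Castillo. On Bayesian supremum norm contraction rates. *Ann. Statist.*, 42(5):2058–2091, 2014.

[4] I. Castillo. Pólya tree posterior distributions on densities. *Ann. Inst. Henri Poincaré Probab. Stat.*, 53(4):2074–2102, 2017.

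[5] I. Castillo and R. Mismer. Spike and slab Pólya tree posterior densities: adaptive inference. *Ann. Inst. Henri Poincaré Probab. Stat.*, 57(3), 2021. arXiv:1911.12106.

[6] I. Castillo and R. Nickl. On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures. *Ann. Statist.*, 42(5):1941–1969, 2014.

[7] I. Castillo and T. Randrianarisoa. Optional Pólya trees: posterior rates and uncertainty quantification. *Electron. J. Stat.*, 16:6267–6312, 2022.

[8] F. Corrêa, R. B. Stern, and J. M. Stern. Kullback–Leibler consistency of $p$-dimensional Pólya tree posteriors and differential entropy estimation. Preprint, 2025.

[9] T. S. Ferguson. Prior distributions on spaces of probability measures. *Ann. Statist.*, 2:615–629, 1974.

[10] S. Ghosal and A. van der Vaart. *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press, 2017.

[11] C. H. Kraft. A class of distribution function processes which have derivatives. *J. Appl. Probability*, 1:385–388, 1964.

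[12] M. Lavine. Some aspects of Pólya tree distributions for statistical modelling. *Ann. Statist.*, 20(3):1222–1235, 1992.

[13] M. Lavine. More aspects of Pólya tree distributions for statistical modelling. *Ann. Statist.*, 22(3):1161–1176, 1994.

[14] R. D. Mauldin, W. D. Sudderth, and S. C. Williams. Pólya trees and random distributions. *Ann. Statist.*, 20(3):1203–1221, 1992.

[15] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.*, 10:29–35, 1958.

[16] N. Shenoy and A. Weinstein. Posterior consistency of Pólya trees for deconvolution under the linear model. arXiv:2606.11406, 2026.

[17] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
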